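# Boundarification without a Common Null Vector: Min–Max Canonical Duality and Its Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing $\frac12x^TQx+f^Tx$ subject to $\frac12x^TBx\le\mu$ and $Ax\le b$, under the dual Slater condition. When the canonical dual does not directly return a minimizer, Wang's strong duality theorem needs a common null vector of $A$ and the Lagrangian Hessian. We remove this requirement whenever $B$ is positive semidefinite or has a negative direction in $\ker A$. The dual becomes a min–max problem with no gap and $r$ outer variables, where $r=0$ exactly when Wang's vector exists.

If $f$ is randomly perturbed and a bound on a minimizer is known, a certified $\varepsilon$-optimal feasible point is obtained from an expected number of convex subproblems that is linear in $\log(1/\varepsilon)$. The bound depends on $r$ eigenvalues, and not on the number of linear constraints. For all other $B$, a version with approximate feasibility holds for $\mu$ outside a set of small measure.

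**Keywords:** quadratic programming, canonical duality, global optimization, smoothed analysis

## §1 Introduction

This article concerns the problem $(\mathcal P)$:

$$\begin{aligned}\nu=\quad\min\quad&P(x)=\tfrac12x^TQx+f^Tx\\ s.t.\quad&g(x)=\tfrac12x^TBx-\mu\le0,\\&x\in X=\{x\in\mathbb R^n\mid Ax\le b\},\end{aligned}\tag{1-1}$$

where $Q$ and $B$ are symmetric and $A$ has $m$ rows. Throughout, $(\mathcal P)$ is feasible and satisfies the *dual Slater condition*: $Q+\lambda B\succ0$ for some $\lambda\ge0$. The problem is NP-hard even when $Q$ has one negative eigenvalue and the quadratic constraint is redundant [2].

Wang [1, Theorem 5.1] showed that the canonical dual solves $(\mathcal P)$ outside two boundary cases, in which the optimal multiplier $\bar\lambda$ makes $Q+\bar\lambda B$ singular. In these cases the "boundarification technique" of [1] gives a global minimizer provided that

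$$(Q+\bar\lambda B)\tilde x=0,\quad A\tilde x=0\quad\text{for some }\tilde x\ne0.\tag{1-2}$$

The analysis of instances with a duality gap was left open there.

Exactness of this dual, or of the corresponding semidefinite relaxation, has since been studied for a ball [3][4][5][6], for indefinite $B$ [7], and for several quadratic constraints [8]. These results identify instances without a gap.

When a gap is present, stronger methods are known for a ball if the linear constraints do not intersect in it [9], or if few faces of $X$ meet it [4][10]. For an arbitrary polyhedron and a convex feasible domain, the methods of [11][12] use on the order of $\varepsilon^{-k/2}$ convex subproblems, where $k$ is the number of negative eigenvalues of $Q$.

We treat the two boundary cases without (1-2), for any $m$. The multiplier is moved past $\bar\lambda$ to the last value $\theta\ge0$ at which $Q+\theta B$ is positive semidefinite *on $\ker A$*. This value is finite if $B\succeq0$ or if $B$ has a negative direction in $\ker A$. Let $-\gamma_1\le\dots\le-\gamma_r$ be the negative eigenvalues of $Q+\theta B$. Condition (1-2) says exactly that $r=0$. For finite $\theta$, Theorem 5.1 gives the following.

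- A canonical dual with $r$ outer variables has no gap and yields a global minimizer. Its correction to $Q$ is smallest possible, eigenvalue by eigenvalue.
- Let $r\ge1$. Suppose that the coordinates of $f$ along the $r$ eigenvectors are independent with unimodal densities at most $\phi$, and that those of a minimizer are at most $R$ in absolute value. Then the gap is closed to $\varepsilon$ by an expected number of convex subproblems at most

$$3rK\left\lceil\log_4\Big(1+\frac{3r\gamma_1R^2}{\varepsilon}\Big)\right\rceil,\qquad K=\prod_{i=1}^r\Big(1+13\max\{\kappa_i^{1/3},\kappa_i^{1/2}\}\Big),\quad\kappa_i=\phi R\gamma_i.\tag{1-3}$$

The bound (1-3) is the main contribution. It replaces a power of $1/\varepsilon$ by a logarithm, at the price of averaging over $f$. Moreover $K\le\exp(13\sum_i\kappa_i^{1/3})$, so sufficiently small eigenvalues cause no factor exponential in $r$.

Several ingredients are borrowed. Replacing one quadratic constraint by the maximum of two Lagrangians is the reformulation of Jiang and Li [13], which we use on the translates of $\ker A$. Auxiliary variables for the concave directions are standard [12], and the secant bounds go back to Falk and Soland [14]. Our count combines Minty's change of variables for monotone maps [15] with the familiar device of a randomly shifted grid.

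The random model is that of smoothed analysis [16]. The closest results of this kind known to us concern discrete problems [17] and low-rank quasi-concave minimization over integral polytopes [18]. Box counts near a smooth nondegenerate minimizer appear in [19][20], with constants depending on the Hessian there. We assume neither smoothness nor nondegeneracy.

Section 2 recalls the canonical dual, and Section 3 extends boundarification. Section 4 gives the computational method and its expected cost. The main theorem is proved in Section 5. Examples and conclusions follow in Sections 6 and 7.

## §2 The Canonical Dual Problem

Put $L(x,\lambda)=P(x)+\lambda g(x)$. The set $\{\lambda\ge0\mid Q+\lambda B\succeq0\}$ is a closed interval $\Lambda$ with endpoints $\lambda_1<\lambda_2\le\infty$. Fix $\lambda_0\in(\lambda_1,\lambda_2)$, so that $Q+\lambda_0B\succ0$. Since $P\ge L(\cdot,\lambda_0)$ on the feasible domain, $(\mathcal P)$ has a minimizer. The minimizers stay bounded when $f$ varies in a bounded set.

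The canonical dual function and dual value are

$$P^d(\lambda,\sigma)=-\tfrac12(f+A^T\sigma)^T(Q+\lambda B)^{-1}(f+A^T\sigma)-\mu\lambda-b^T\sigma,\tag{2-4}$$

$$\nu^d=\sup\{P^d(\lambda,\sigma)\mid\lambda\ge0,\ Q+\lambda B\succ0,\ \sigma\ge0\}\le\nu.\tag{2-5}$$

The next two lemmas are standard convex duality. The first applies to any quadratic objective and any nonempty polyhedron, and we shall also use it with modified data.

**Lemma 2.1.** *Let $J\subset[0,\infty)$ be a compact interval on which $Q+\lambda B\succeq0$. Suppose $J^+=\{\lambda\in J\mid Q+\lambda B\succ0\}$ is nonempty. Then*

$$\min_{x\in X}\max_{\lambda\in J}L(x,\lambda)=\sup_{\lambda\in J^+,\ \sigma\ge0}P^d(\lambda,\sigma).$$

**Proof** The function being minimized is continuous and coercive, so the minimum is attained. By the minimax theorem for a convex–concave function with one compact domain [21], it equals $\sup_J\psi$, where $\psi(\lambda)=\inf_XL(\cdot,\lambda)$. The function $\psi$ is concave and finite on $J^+$, which contains the relative interior of $J$. Hence $\sup_J\psi=\sup_{J^+}\psi$. On $J^+$, duality for strictly convex quadratic programs gives $\psi(\lambda)=\max_{\sigma\ge0}P^d(\lambda,\sigma)$. □

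**Lemma 2.2.** *The function $F=\sup_{\lambda\in\Lambda}L(\cdot,\lambda)$ has minimum $\nu^d$ on $X$. Let $\bar x$ be a minimizer and $\Delta=g(\bar x)$. Either $\bar x$ solves $(\mathcal P)$ and $\nu=\nu^d$, or one of the following cases occurs:*

*(L) $\Delta<0$ and $\bar\lambda:=\lambda_1>0$;*

*(R) $\Delta>0$ and $\bar\lambda:=\lambda_2<\infty$.*

*In both cases $\bar x$ minimizes $L(\cdot,\bar\lambda)$ on $X$, with value $\nu^d$.*

**Proof** For $\lambda_2<\infty$ the first claim is Lemma 2.1. For $\lambda_2=\infty$, apply that lemma to $J=[\lambda_1,k]$ with $k\ge\lambda_0$. The sets $\{x\in X\mid\max_JL(x,\cdot)\le\nu^d\}$ are nonempty, compact and decreasing in $k$. At a common point $F\le\nu^d$, while $F\ge\nu^d$ on $X$ by weak duality.

If $\Delta=0$, or if $\Delta<0$ and $\lambda_1=0$, then $\bar x$ is feasible and $P(\bar x)=F(\bar x)=\nu^d$. If $\Delta>0$, finiteness of $F(\bar x)$ forces $\lambda_2<\infty$. In cases (L) and (R), $F$ agrees near $\bar x$ with the convex function $L(\cdot,\bar\lambda)$. This gives the last claim. □

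Cases (L) and (R) are the remaining cases of [1, Theorem 5.1(iv)]. We consider only these from now on.

## §3 Primal-Dual Relationship

Let $\alpha\le\lambda_1$ and $\beta\ge\lambda_2$ be the endpoints of the closed interval

$$\{\lambda\ge0\mid d^T(Q+\lambda B)d\ge0\text{ for all }d\in\ker A\}.\tag{3-6}$$

Set $\theta=\alpha$ in case (L) and $\theta=\beta$ in case (R).

Note that $\beta=\infty$ exactly when $B$ is positive semidefinite on $\ker A$, and that (R) cannot occur if $B\succeq0$. Thus $\theta$ is finite under the condition given in the introduction. In case (L) it is finite for every $B$. We assume $\theta<\infty$ until Theorem 5.2.

Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $Q+\theta B$ for its negative eigenvalues $-\gamma_1\le\dots\le-\gamma_r$. Write

$$V=[v_1,\dots,v_r],\qquad\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r),\qquad N=V\Gamma V^T.$$

Then $Q+N+\theta B\succeq0$. Once the case is chosen, these objects depend only on $Q$, $B$ and $A$. Let $I$ be the interval between $\bar\lambda$ and $\theta$, with $\bar\lambda$ included and $\theta$ excluded, and put

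$$\Phi(x)=\max\{L(x,\bar\lambda),L(x,\theta)\}.\tag{3-7}$$

**Lemma 3.1.**

*(i) The statements $r=0$, $\theta=\bar\lambda$ and (1-2) are equivalent.*

*(ii) We have $r\le\operatorname{rank}A$. Also, $r$ is at most the number of negative eigenvalues of $Q$ in case (L), and of $B$ in case (R).*

*(iii) If $r\ge1$, then $Q+N+\lambda B\succ0$ for all $\lambda\in I$.*

**Proof** We first make an observation. Suppose $d\ne0$ and $(Q+\bar\lambda B)d=0$. The affine function $\lambda\mapsto d^T(Q+\lambda B)d$ is zero at $\bar\lambda$ and positive at $\lambda_0$. It is therefore negative on the other side of $\bar\lambda$.

(i) We have $r=0$ exactly when $\theta\in\Lambda$, that is, when $\theta=\bar\lambda$. By the observation, (1-2) implies $\theta=\bar\lambda$. Conversely, if $\theta=\bar\lambda$, then $\theta$ is a positive endpoint of (3-6). So $d^T(Q+\bar\lambda B)d=0$ for some nonzero $d\in\ker A$. As $Q+\bar\lambda B\succeq0$, this is (1-2).

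(ii) The matrix $Q+\theta B$ is positive semidefinite on a subspace of codimension $\operatorname{rank}A$. In case (L) it is a convex combination of $Q$ and $Q+\lambda_1B\succeq0$. In case (R) it is the sum of $Q+\lambda_2B\succeq0$ and a nonnegative multiple of $B$.

(iii) Suppose $d\neq0$ and $d^T(Q+N+\bar\lambda B)d=0$. Then $Nd=0$ and $(Q+\bar\lambda B)d=0$. The first equation gives $d^T(Q+\theta B)d\ge0$, contradicting the observation. Hence $Q+N+\bar\lambda B\succ0$. Taking convex combinations with $Q+N+\theta B\succeq0$ finishes the proof. □

**Lemma 3.2.** *(Boundarification) From any $x\in X$ one can construct a feasible $x'$ with $P(x')\le\Phi(x)$. Consequently $\min_X\Phi=\nu$, and every minimizer of $(\mathcal P)$ attains this minimum.*

**Proof** If $g(x)=0$, take $x'=x$.

Suppose $g(x)$ and $\Delta$ have opposite signs. Take $x'$ on the segment $[\bar x,x]$ with $g(x')=0$. Since $L(\cdot,\bar\lambda)$ is convex and is minimized on $X$ at $\bar x$,

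$$P(x')=L(x',\bar\lambda)\le L(x,\bar\lambda)\le\Phi(x).\tag{3-8}$$

Suppose next that they have the same sign. If $\theta=0$, we are in case (L). Then $x$ is feasible and $P(x)=L(x,\theta)$, so we take $x'=x$.

If $\theta>0$, it is a positive endpoint of (3-6). Hence there is a nonzero $d\in\ker A$ with $d^T(Q+\theta B)d=0$. From

$$0<d^T(Q+\lambda_0B)d=(\lambda_0-\theta)\,d^TBd$$

we see that $d^TBd$ and $g(x)$ have opposite signs. So the equation $g(x+td)=0$ has a positive root and a negative root. The function $t\mapsto L(x+td,\theta)$ is affine, and at one of these roots it is at most $L(x,\theta)$. For that root, $x'=x+td$ is feasible and $P(x')=L(x',\theta)\le\Phi(x)$.

Thus $\Phi\ge\nu$ on $X$. Finally, $\Phi\le P$ at feasible points, because $\bar\lambda,\theta\ge0$. □

The direction $d$ need not be a null vector of the Hessian. The Lagrangian may have a nonzero slope along $d$, and we choose the root that lies downhill.

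## §4 A Computational Method

Let $r\ge1$. Fix $R>0$ such that $V^Tx\in C_0:=[-R,R]^r$ for some $x\in X$. This section computes

$$\nu_R=\min\{\Phi(x)\mid x\in X,\ V^Tx\in C_0\}.$$

Here $\bar\lambda$ and $\theta$ are held fixed. We use only $Q+N+\theta B\succeq0$ and Lemma 3.1(iii), so the results hold for every $f$.

### §4.1 The Subproblem

For a box $C=\prod_i[l_i,u_i]\subset C_0$, put $X(C)=\{x\in X\mid V^Tx\in C\}$ and

$$\Phi_C(x)=\Phi(x)-\tfrac12\sum_i\gamma_i(v_i^Tx-l_i)(u_i-v_i^Tx).$$

On $X(C)$ we have

$$0\le\Phi-\Phi_C\le\tfrac18\sum_i\gamma_i(u_i-l_i)^2.\tag{4-9}$$

The added term has Hessian $N$, so $\Phi_C$ is convex and coercive. In particular $\nu_R$ is attained. By Lemma 2.1, minimizing $\Phi_C$ on a nonempty $X(C)$ has a canonical dual with no gap. This dual has $Q+N$ in place of $Q$, and $\lambda\in I$.

To *solve $C$ to accuracy $\eta$* means to report that $X(C)$ is empty, or to return $x_C\in X(C)$ and a dual value $\ell(C)$ with

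$$\Phi_C(x_C)-\eta\le\ell(C)\le\min_{X(C)}\Phi_C.$$

We measure cost by the number of these convex subproblems.

### §4.2 An Iterative Scheme

Given $\phi>0$, define

$$\kappa_i=\phi R\gamma_i,\qquad a_i=\min\{1,\kappa_i^{1/3}\},\qquad a=\sum_ia_i.$$

For $t=0,1,\dots$, the tolerances and mesh sizes are

$$\eta_t=4^{-t}\,\frac{r\gamma_1R^2}{2},\qquad h_{i,t}=\Big(\frac{8a_i\eta_t}{a\gamma_i}\Big)^{1/2}.\tag{4-10}$$

Thus $h_{i,t}=2^{-t}h_{i,0}$ and $\frac18\sum_i\gamma_ih_{i,t}^2=\eta_t$. Since $a_i/\gamma_i\ge a_1/\gamma_1$ and $a\le ra_1$, we also have $h_{i,0}\ge2R$.

**STEP 0** Draw $s_i$ uniformly from $[0,h_{i,0})$, independently of each other and of $f$. Start with the list $\{C_0\}$ and $t=i=1$.

**STEP 1** Cut each listed box by those hyperplanes $z_i\in s_i+h_{i,t}\mathbb Z$ that meet its interior.

**STEP 2** Solve all resulting boxes, including uncut ones, to accuracy $\eta_t$. Discard those with $X(C)=\emptyset$. Over the others, let $\ell=\min\ell(C)$ and $U=\min\Phi(x_C)$, the latter attained at $\hat x$.

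**STEP 3** If $U-\ell\le\varepsilon$, return $\ell$ and $\hat x$.

**STEP 4** Keep only the boxes with $\ell(C)\le U$. If $i<r$, increase $i$ by one. Otherwise set $i=1$ and increase $t$ by one. Go to STEP 1.

### §4.3 The Expected Number of Subproblems

Call a density on $\mathbb R$ *unimodal* if its superlevel sets are intervals. We say that $f$ is *$\phi$-random* if the coordinates of $\xi=V^Tf$

- are independent of each other and of $f-V\xi$, and
- have unimodal densities bounded by $\phi$.

For example, any fixed vector plus isotropic Gaussian noise with coordinate variance $s^2$ is $\phi$-random with $\phi=1/(s\sqrt{2\pi})$.

The key estimate says that approximate supergradients of a concave function occupy little volume on average. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$.

**Lemma 4.1.** *Let $W:\mathbb R^k\to\mathbb R$ be concave, let $\eta>0$, and put*

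$$S(\xi)=\{z\in[-R,R]^k\mid W(\xi')\le W(\xi)+z^T(\xi'-\xi)+\eta\ \text{ for all }\xi'\}.$$

*If the coordinates of $\xi$ are independent with unimodal densities bounded by $\phi$, then*

$$\mathbb E\operatorname{vol}S(\xi)\le\omega_k(4R\eta\phi)^{k/2}.$$

**Proof** The graph of $S$ is closed, hence measurable. If $z\in S(\xi)$ and $z'\in S(\xi')$, adding the two defining inequalities gives

$$(z-z')^T(\xi-\xi')\le2\eta.\tag{4-11}$$

First let $\xi$ range over a box $Y$ with side lengths $\rho_i>0$. Put $D=\mathrm{diag}(2R/\rho_i)$ and $y=z-D\xi$. The map $(\xi,z)\mapsto(\xi,y)$ preserves volume, and $y$ lies in a cube of side $4R$.

Two points of the graph with the same $y$ satisfy $(\xi-\xi')^TD(\xi-\xi')\le2\eta$, by (4-11). The isodiametric inequality states that a set of diameter $\delta$ has volume at most $\omega_k(\delta/2)^k$. So, for each $y$, the corresponding $\xi$ form a set of volume at most $\omega_k(\eta/2)^{k/2}(\det D)^{-1/2}$. Integrating over $y$,

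$$\int_Y\operatorname{vol}S(\xi)\,d\xi\le(4R)^k\omega_k(\eta/2)^{k/2}(\det D)^{-1/2}=\omega_k\prod_i(4R\eta\rho_i)^{1/2}.\tag{4-12}$$

Now write the $i$th density as $p_i=\int_0^\phi\mathbf 1_{\{p_i>w\}}\,dw$. The set $\{p_i>w\}$ is an interval, and its length $\rho_i(w)$ satisfies $\int_0^\phi\rho_i(w)\,dw=1$. Apply (4-12) to products of these intervals:

$$\mathbb E\operatorname{vol}S(\xi)\le\omega_k(4R\eta)^{k/2}\prod_i\int_0^\phi\rho_i(w)^{1/2}\,dw.$$

Each integral is at most $\sqrt\phi$ by the Cauchy–Schwarz inequality. □

**Lemma 4.2.** *For every $f$, the scheme stops with $\ell\le\nu_R\le\Phi(\hat x)\le\ell+\varepsilon$. If $f$ is $\phi$-random, the expected number of subproblems is at most (1-3).*

**Proof** *Termination.* During round $t$, the $i$th side of every box has length at most $h_{i,t-1}=2h_{i,t}$. So STEP 1 cuts a box into at most three pieces, and (4-9) gives

$$\Phi(x_C)\le\ell(C)+5\eta_t.\tag{4-13}$$

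A box for which $X(C)$ contains a point with $\Phi=\nu_R$ has $\ell(C)\le\nu_R\le U$, and is never discarded. Hence

$$\ell\le\nu_R\le U\le\ell+5\eta_t.$$

The scheme therefore stops by round $\lceil\log_4(1+3r\gamma_1R^2/\varepsilon)\rceil$. Each round has at most $r$ passes. It remains to show that the expected number of boxes kept in any given pass is at most $K$, counting zero if the pass is not reached.

*From boxes to grid cells.* Condition on $f-V\xi$, and let $W(\xi)$ be $\nu_R$ as a function of $\xi$. The function $\Phi$ depends on $\xi$ only through the term $\xi^TV^Tx$. So $W$ is finite and concave. Define $S(\xi)$ as in Lemma 4.1, with $\eta=10\eta_t$. It is a nonempty compact convex set, and it does not depend on the shifts $s_i$.

By (4-13), a kept box satisfies $\Phi(x_C)\le U+5\eta_t\le W(\xi)+10\eta_t$. Using $x_C$ as a trial point for $W(\xi')$ shows that $V^Tx_C\in S(\xi)$.

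Consider the closed cells of the full grid $\prod_i(s_i+h_{i,t}\mathbb Z)$. The grids are nested, so each box is a union of full-dimensional intersections of cells with $C_0$. Different boxes use different cells. Thus the number of kept boxes is at most the number of cells meeting $S(\xi)$.

*Averaging over the shifts.* Each $s_i$ is uniform modulo $h_{i,t}$. The mean number of cells meeting $S=S(\xi)$ is therefore

$$\frac{\operatorname{vol}\big(S+\prod_i[0,h_{i,t}]\big)}{\prod_ih_{i,t}}=\sum_{J\subset\{1,\dots,r\}}\frac{\operatorname{vol}_{|J|}(\pi_JS)}{\prod_{i\in J}h_{i,t}},\tag{4-14}$$

where $\pi_J$ is the coordinate projection and the empty set contributes $1$. To obtain this identity, add the $r$ segments one at a time. Adding a segment of length $h$ to a convex set increases its volume by $h$ times the volume of its projection along the segment.

*Averaging over $\xi$.* Fix the coordinates of $\xi$ outside $J$. Then $\pi_JS(\xi)$ lies in the set that Lemma 4.1 associates with the restriction of $W$ to the coordinates in $J$. Hence

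$$\mathbb E\operatorname{vol}_{|J|}(\pi_JS)\le\omega_{|J|}(40R\phi\eta_t)^{|J|/2}.$$

By (4-10), $40R\phi\eta_t/h_{i,t}^2=5a\kappa_i/a_i$. Also $\omega_ke^{-a}\le\int_{\mathbb R^k}e^{-a\|y\|^2}dy=(\pi/a)^{k/2}$. The expectation of (4-14) is thus at most

$$\sum_J\omega_{|J|}\prod_{i\in J}\Big(\frac{5a\kappa_i}{a_i}\Big)^{1/2}\le\prod_{i=1}^re^{a_i}\Big(1+\sqrt{5\pi\kappa_i/a_i}\Big).$$

If $\kappa_i\le1$, the $i$th factor is at most $(1+(e-1)a_i)(1+4a_i)\le1+13\kappa_i^{1/3}$. If $\kappa_i\ge1$, it is at most $e(1+4\kappa_i^{1/2})\le1+13\kappa_i^{1/2}$. So the product is at most $K$. □

## §5 Strong Duality without a Common Null Vector

For $z\in\mathbb R^r$, the canonical dual function of the objective $P(x)+\frac12(V^Tx-z)^T\Gamma(V^Tx-z)$ is

$$P^d(\lambda,\sigma;z)=-\tfrac12q^T(Q+N+\lambda B)^{-1}q-\mu\lambda-b^T\sigma+\tfrac12z^T\Gamma z,\qquad q=f-V\Gamma z+A^T\sigma.\tag{5-15}$$

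**Theorem 5.1.** *Let $(\mathcal P)$ be feasible and satisfy the dual Slater condition. Suppose that case (L) occurs, or that case (R) occurs and $\beta<\infty$.*

*(i) (Gap) We have $0\le\nu-\nu^d\le|\theta-\bar\lambda|\,|\Delta|$. In particular, if $r=0$, then $\nu=\nu^d$ and Lemma 3.2 turns $\bar x$ into a global minimizer.*

*(ii) (Strong duality) If $r\ge1$, then*

$$\nu=\min_{z\in\mathbb R^r}\ \sup_{\lambda\in I,\ \sigma\ge0}P^d(\lambda,\sigma;z).\tag{5-16}$$

*Any optimal $z$ yields a global minimizer through one convex program and Lemma 3.2.*

*(iii) (Cost) Let $r\ge1$, and suppose that some minimizer satisfies $\|V^Tx\|_\infty\le R$. The scheme of §4.2, followed by Lemma 3.2, returns a feasible $x'$ and a number $\ell$ with*

$$\ell\le\nu\le P(x')\le\ell+\varepsilon.$$

*If $R$ is fixed and $f$ is $\phi$-random, the expected number of subproblems is at most (1-3). Outcomes of $f$ for which the given case does not occur count as zero.*

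*(iv) (Sharpness) Fix $Q$, $B$, $A$ and the case, and let $f,b,\mu$ range over the data for which that case occurs. The factor $|\theta-\bar\lambda|$ in (i) cannot be reduced.*

*Moreover, suppose (5-16) holds for all these data with $N$ replaced by some $N'\succeq0$, and with $I$ replaced by a nonempty interval $I'\subset[0,\infty)$ on which $Q+N'+\lambda B\succ0$. Then the $i$th largest eigenvalue of $N'$ is at least $\gamma_i$, for $i=1,\dots,r$.*

By Lemma 3.1(i), the case $r=0$ of part (i) is the boundarification statement of [1, Theorem 5.1].

**Proof** (i) Lemmas 2.2 and 3.2 give $\nu\le\Phi(\bar x)=\nu^d+|\theta-\bar\lambda|\,|\Delta|$. If $r=0$, then $\theta=\bar\lambda$ and $\Phi(\bar x)=\nu^d$.

(ii) By Lemmas 2.1 and 3.1(iii), the supremum in (5-16) equals the value of the convex program

$$\min_{x\in X}\ \Phi(x)+\tfrac12(V^Tx-z)^T\Gamma(V^Tx-z).$$

Minimizing over $z$ gives $\min_X\Phi=\nu$. For an optimal $z$, a solution $x$ of this program has $\Phi(x)=\nu$, and Lemma 3.2 turns it into a global minimizer.

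(iii) Lemma 3.2 and the choice of $R$ give $\nu_R=\nu$. Now apply Lemma 4.2, and then apply Lemma 3.2 to $\hat x$. The bound of Lemma 4.2 holds when the scheme is run for every $f$, so omitting some runs only lowers the expectation.

(iv) Take $b=0$ and $f=-\tau A^T\mathbf 1$ with $\tau>0$. Take $\mu=1$ in case (L) and $\mu=-1$ in case (R). The problem is feasible: use the origin in case (L), and a long vector $d\in\ker A$ with $d^TBd<0$ in case (R).

On $X$ we have $f^Tx=\tau\|Ax\|_1$, so the origin minimizes $L(\cdot,\bar\lambda)$. Since $F(0)=L(0,\bar\lambda)$, it also minimizes $F$. The given case thus occurs with $\bar x=0$, $|\Delta|=1$ and $\nu^d=-\bar\lambda\mu$. Part (i) gives $\nu\le-\theta\mu$.

A minimizer $x_\tau$ satisfies

$$\tfrac12x_\tau^T(Q+\lambda_0B)x_\tau+\tau\|Ax_\tau\|_1-\lambda_0\mu\le\nu\le-\theta\mu.$$

So $x_\tau$ stays bounded as $\tau\to\infty$, and each limit point $x$ has $Ax=0$ and $g(x)\le0$. By (3-6),

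$$\tfrac12x^TQx\ge-\tfrac\theta2x^TBx\ge-\theta\mu.$$

As $\nu\ge\frac12x_\tau^TQx_\tau$, it follows that $\nu\to-\theta\mu$. Hence $\nu-\nu^d\to|\theta-\bar\lambda|$.

For the second claim, use the same data and $z=0$. The modified formula gives $\nu\le\sup_{\lambda\in I'}(-\lambda\mu)$. Letting $\tau\to\infty$ yields $\inf I'\le\theta$ in case (L) and $\sup I'\ge\theta$ in case (R). The closed interval $\{\lambda\mid Q+N'+\lambda B\succeq0\}$ contains $I'$ and $\bar\lambda$, so it contains $\theta$. Therefore $N'\succeq-(Q+\theta B)$, and monotonicity of eigenvalues completes the proof. □

Only case (R) with $\beta=\infty$ is left. Here we prove a weaker result. It excludes a small set of values of $\mu$ and allows a small constraint violation.

**Theorem 5.2.** *Fix all data except $\mu$. Suppose that at $\mu=\mu_0$ the problem is feasible and in case (R), with duality gap $G_0$. Let $p>0$, and define $\Phi$, $N$ and $I$ using $\theta=\lambda_2+2p$.*

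*There is a set $E\subset\mathbb R$ of measure at most $2G_0/p$ with the following property. For every $\mu\ge\mu_0$ outside $E$ at which case (R) occurs, formula (5-16) holds. With $R$ as in Theorem 5.1(iii), the scheme then yields $\ell\le\nu$ and $x'\in X$ such that*

$$P(x')\le\ell+\varepsilon,\qquad g(x')\le\varepsilon/p.$$

*The cost bound of Lemma 4.2 holds with this $\theta$ for every $\mu$.*

**Proof** The proof of Lemma 3.1(iii) works for any $\theta>\lambda_2$, so Section 4 applies.

The function $H(x)=L(x,\lambda_2)-\min_XL(\cdot,\lambda_2)$ does not depend on $\mu$. Put

$$G(\mu)=\inf\{H(x)\mid x\in X,\ \tfrac12x^TBx\le\mu\}.$$

This function is nonnegative and nonincreasing. In case (R), the argument for (3-8) gives $\nu\le L(x,\lambda_2)\le P(x)$ at every feasible $x$. Hence $G(\mu)=\nu-\nu^d$ in that case, and in particular $G(\mu_0)=G_0$.

Extend $G$ by the constant $G_0$ to the left of $\mu_0$. The measure $-dG$ has mass at most $G_0$. Let $E$ be the union of all bounded open intervals whose mass exceeds $p$ times their length. The Hardy–Littlewood maximal inequality on the line bounds the measure of $E$ by $2G_0/p$. For $\mu\notin E$ we have $G(\mu+t)\ge G(\mu)-pt$ for all $t>0$.

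Take such a $\mu\ge\mu_0$ in case (R), and let $x\in X$. If $t=g(x)>0$, then

$$\Phi(x)=\nu^d+H(x)+2pt\ge\nu^d+G(\mu+t)+2pt\ge\nu+pt.\tag{5-17}$$

If $g(x)\le0$, then (3-8) provides a feasible $x'$ with $P(x')\le\Phi(x)$. Since $\Phi\le P$ at feasible points, $\min_X\Phi=\nu$. Formula (5-16) follows as before.

The scheme returns $\Phi(\hat x)\le\ell+\varepsilon\le\nu+\varepsilon$. If $g(\hat x)\le0$, use (3-8). Otherwise take $x'=\hat x$. Then $P(x')\le\Phi(\hat x)$, and (5-17) gives $g(x')\le\varepsilon/p$. □

## §6 Examples

**Example 6.1.** $Q=[1,0;0,-1]$; $B=[1,0;0,1]$; $A=[1,1;-1,1;0,-1]$; $b=[1;1;5]$; $f=[-1;-1]$; $\mu=10$.

This is Example 6.2 of [1], where (1-2) fails. Case (L) occurs with $\nu^d=-11$. We have $\theta=0$, $r=1$, $v_1=(0,1)^T$ and $I=(0,1]$.

The objective is concave in $x_2$, so it suffices to examine the upper and lower boundaries of the feasible domain. On the upper boundary $P\ge-3/2$. On the lower arc $P=x_1^2-x_1-10+\sqrt{20-x_1^2}$, which is convex on the feasible range. With $\lambda=\sqrt{3/5}$, its stationary point gives

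$$x^*=\Big(\frac1{1+\lambda},-\frac1{1-\lambda}\Big)^T,\qquad\nu=-\tfrac32\sqrt{15}\approx-5.809.$$

Substitution in (5-15) gives $P^d(\lambda,0;x_2^*)=\nu$. The gap of about $5.19$ is closed with one outer variable.

**Example 6.2.** Let $B$ be the identity, $\mu=1/2$ and $R=1$, and consider case (L).

First take $Q=\mathrm{diag}(-2,-1,\dots,-1)$ and any $A$ with $\ker A\ne\{0\}$. Then $\alpha\ge1$, so $r\le1$, and $\gamma_1\le1$ if $r=1$. The expected cost is $O((1+\sqrt\phi)\log(1/\varepsilon))$ as $\varepsilon\to0$. Yet $Q$ has $n$ negative eigenvalues, $A$ may have rank $n-1$, and (1-2) fails unless the first column of $A$ vanishes.

Next let $Q$ be within spectral distance $\delta$ of a symmetric matrix whose lowest eigenspace meets $\ker A$ nontrivially. The least Rayleigh quotients of $Q$ on $\ker A$ and on $\mathbb R^n$ differ by at most $2\delta$. Hence every $\gamma_i\le2\delta$, and $K\le\exp(13r(2\delta\phi)^{1/3})$. An arbitrarily small change of $Q$ can destroy (1-2), but $K$ stays below an absolute constant as long as $\delta\le1/(\phi r^3)$.

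**Example 6.3.** Let $x=(z,y)\in\mathbb R^{2r}$ and $X=\{y=z,\ z\in[-1,1]^r\}$. Let $B$ be the identity, $\mu=r+1$, and

$$P=-\tfrac\gamma2\|z\|^2+\tfrac{\gamma+c}2\|y\|^2+\xi^Tz,\qquad\gamma\ge1,\quad c\in\{0,1\}.$$

Case (L) occurs, with $\theta=0$, $\gamma_i=\gamma$, $R=1$ and $\Phi=P$ on $X$.

Consider any cover of $C_0$ by $M$ boxes with $\min_{X(C)}\Phi_C\ge\nu-\varepsilon$. Every method based on these bounds must produce such a cover, whatever its branching rule. On each box,

$$\gamma\sum_i(z_i-l_i)(u_i-z_i)\le2(P-\nu+\varepsilon).$$

Apply the arithmetic–geometric mean inequality to the left side, and use $\int_l^u((t-l)(u-t))^{-1/2}dt=\pi$. Summing over the boxes gives

$$\int_{C_0}\Big(\frac{r\gamma}{2(P-\nu+\varepsilon)}\Big)^{r/2}dz\le\pi^rM.\tag{6-18}$$

For $c=0$ and $\xi=0$ we have $P=\nu$ on $X$, so $M\ge(r\gamma/(5\varepsilon))^{r/2}$. Without a perturbation, these bounds therefore cannot give a logarithmic count.

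For $c=1$, let $\xi$ be uniform on $[-\frac12,\frac12]^r$, so that $\phi=1$ and $\kappa_i=\gamma$. Now $P-\nu=\frac12\|z+\xi\|^2$. For $\varepsilon<1/8$, restrict (6-18) to $\sqrt{2\varepsilon}\le\|z+\xi\|\le\frac12$ and use $\omega_rr^{r/2}\ge2^r$. For every $\xi$ this yields

$$M\ge\frac r2\Big(\frac\gamma5\Big)^{r/2}\ln\frac1{8\varepsilon}.$$

The upper bound (1-3) is at most $3r(196\gamma)^{r/2}\lceil\log_4(1+3r\gamma/\varepsilon)\rceil$. Thus both the exponent $r/2$ and the logarithm are optimal among methods based on these box bounds.

## §7 Conclusions

Under the dual Slater condition, the common null vector of [1] is the case $r=0$ of a more general statement. When $\theta$ is finite, a canonical dual with $r$ outer variables has no gap. Given a bound on a minimizer and a randomly perturbed linear term, it can be solved to accuracy $\varepsilon$ with an expected number of convex subproblems linear in $\log(1/\varepsilon)$, for any number of linear constraints.

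Our bound counts subproblems rather than bit operations, and it is an average over $f$. We do not know whether another branching rule improves the exponent $1/3$ for small eigenvalues. It would also be useful to obtain exact feasibility in Theorem 5.2, and to extend the construction to several quadratic constraints.
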